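\documentclass[oneside,a4paper]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}[thm]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Acal}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

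\title[Reversibility or universality for gradient neural fields]{Gradient Amari neural fields with additive noise: reversibility or universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kuehn and T\"olle showed that the drift of the stochastic Amari equation is a gradient in a nonlocal Hilbert space if the kernel operator $K$ is nonnegative definite. We ask what this implies for the stationary dynamics when the noise coefficient is $B=\beta(K)$, with $\beta$ positive and analytic on $(0,\infty)$. Fix the domain, the decay rate and a smooth sigmoid gain whose slope has a nondegenerate maximum at zero, such as the logistic function. Let the kernel range over finite cosine sums with positive coefficients. If $\beta(\lambda)^2/\lambda$ is constant, the stationary field is reversible. For every other $\beta$, including $B=K$, we prove that each stationary diffusion $\mathrm dX=b(X)\dd t+\mathrm dW$ with dissipative, locally Lipschitz drift is a limit in law of rescaled and shifted Fourier amplitudes of stationary fields. The kernels vary along the sequence and the noise level tends to zero. In particular, gradient neural fields can oscillate with arbitrarily high coherence under their unique invariant measure.
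\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the stochastic Amari equation
\begin{equation}\label{eq:amari}
\mathrm dU_t=[-\alpha U_t+KF(U_t)]\dd t+\eps B\dd W_t,\qquad Kg(x)=\int_\Bcal J(x-y)g(y)\dd y,
\end{equation}
for the activity $U_t(x)$ of a piece of cortex $\Bcal\subset\R^d$, see \cite{Amari,KR}. Here $F(u)=f\circ u$ for a gain function $f$, and $W$ is a cylindrical Wiener process on $L^2(\Bcal)$. Precise assumptions follow in Section~\ref{sec:model}.

Kuehn and T\"olle \cite{KT} proved that, for an even and nonnegative definite kernel $J$, the drift in \eqref{eq:amari} is a gradient with respect to the norm $\|K^{-1/2}\cdot\|_{L^2}$. They suggest that this structure separates two regimes: relaxation to equilibrium for kernels in their class, and time-periodic or more complex activity for some kernels outside it. If $B^2$ is proportional to $K$, the first half of this picture is justified by Kolmogorov's criterion for reversibility \cite{Kol}. The framework of \cite{KT} admits many other noise coefficients, however, and its results on invariant measures are stated for $B=K$. One might hope that a weaker form of equilibrium behavior persists for these, for instance the absence of coherent oscillations.

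We show that it does not. Let $B=\beta(K)$ with $\beta$ positive and analytic, and keep $\Bcal$, $\alpha$, $\beta$ and a sigmoid gain as in Assumption~\ref{as:f} fixed. Unless $\beta(\lambda)$ is a multiple of $\sqrt\lambda$, nonnegative definite kernels and small noise levels can be chosen so that finitely many Fourier amplitudes of the field approximate any prescribed dissipative diffusion with standard additive noise, after an affine rescaling and a linear change of time (Theorem~\ref{thm:main}). The statement concerns the \emph{stationary} solution, so it does not rest on transients or prepared initial data.

The earlier work closest to this question is of three kinds. First, Otsetova and T\"olle \cite{OT} use the nonlocal space to prove exponential ergodicity when the decay rate is large. Irreversibility of the linearized Amari model is analyzed in \cite{EP}, and reversibility criteria for stochastic evolution equations are given in \cite{DZZ,LG}. Such criteria decide whether detailed balance holds; our question is which dynamics can occur when it fails. Second, recurrent networks can approximate general flows \cite{FN} and embed diffusions \cite{NLG} when their weights need not be symmetric. Third, noise can create oscillations in mean-field models \cite{Sch,THF}. We are not aware of an earlier universality result for the stationary dynamics of a neural field with gradient drift and additive noise.

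The mechanism is the following. In the nonlocal metric, an eigenmode of $K$ with eigenvalue $\lambda$ has a temperature proportional to $\beta(\lambda)^2/\lambda$. We place $n$ modes at a Turing instability and add of the order of $\eps^{-2}$ stable triples of modes, each containing two different temperatures. Their fluctuations exert a force on the critical modes whose curl is proportional to the temperature difference, see \eqref{eq:curl}. This gives enough control of the cubic coefficients of the amplitude equations to build any drift.

Several ingredients are borrowed. It is known in statistical physics that a nonequilibrium medium exerts nongradient forces \cite{MN}, and that temperature differences are related to nonreciprocal couplings \cite{LK}. Additive noise is known to shift Turing instabilities of neural fields \cite{HLS}. The scaling in Section~\ref{sec:amp} is that of stochastic amplitude equations \cite{BH}. Section~\ref{sec:general} is a stationary stochastic counterpart of the universality of Lotka--Volterra and replicator equations \cite{KV,AFP}, and uses correctors as in \cite{PSV}.

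\subsection*{Structure of the paper}
Section~\ref{sec:model} contains the assumptions, the main theorem and a reduction to fields on a torus. Amplitude equations are derived in Section~\ref{sec:amp}, and the proof is completed in Section~\ref{sec:general}. Examples and consequences for \cite{KT} appear in Section~\ref{sec:ex}, followed by a discussion in Section~\ref{sec:sum}. Appendix~\ref{app} collects two standard tools for stationary diffusions.

\section{The model and the main result}\label{sec:model}

Fix $\alpha>0$ and a compact set $\Bcal\subset\R^d$ of positive measure, and put $H=L^2(\Bcal)$. The letters $c,C$ denote positive constants that may change from line to line.

\begin{assumption}\label{as:f}
The gain $f:\R\to(0,\infty)$ is smooth, and bounded together with each of its derivatives. Moreover, $0\le f'(s)<f'(0)$ for $s\ne0$, and $f'''(0)<0$.
\end{assumption}

Both sigmoids in \cite{KT}, namely $(1+\ee^{-s})^{-1}$ and $(1+\tanh s)/2$, qualify.

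\begin{assumption}\label{as:B}
$B=\beta(K)$ for a fixed real-analytic function $\beta:(0,\infty)\to(0,\infty)$, with the convention $\beta(0)=0$.
\end{assumption}

A \emph{cosine kernel} is a finite sum $J(x)=\sum_j a_j\cos(k_j\cdot x)$ with $a_j>0$. Then $K$ is nonnegative definite of finite rank, and Assumptions 1--4 of \cite{KT} hold.

A vector field $b$ on $\R^m$ is \emph{dissipative} if it is locally Lipschitz and $x\cdot b(x)\le C-c|x|^2$. An equation $\mathrm dX=b(X)\dd t+\sigma\dd W$ is \emph{regular} if $\sigma$ is a constant invertible matrix and $b$ is dissipative with respect to some inner product. A regular equation is globally well posed and has exactly one invariant probability measure, which has a density \cite[Chapters 3 and 4]{Kh}.

For a cosine kernel, the component of $U$ in $\ker K$ decays deterministically, and \eqref{eq:amari} is regular on the range of $K$. Hence for each $\eps>0$ there is a stationary solution, unique in law, which we call the \emph{stationary field}. Write $\hat U_t(k)=|\Bcal|^{-1}\int_\Bcal U_t(x)\ee^{-\ii k\cdot x}\dd x$.

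\begin{defn}\label{def:att}
A continuous process in $\R^m$ is \emph{attainable} if it is the limit in law, in $C([0,\infty);\R^m)$, of a sequence of processes
\[
t\mapsto\big(a_{N,j}\,|\hat U^N_{t_Nt}(k_{N,j})|-b_{N,j}\big)_{j=1}^m .
\]
Here $U^N$ is the stationary field for a cosine kernel $J_N$ and a noise level $\eps_N\to0$, and $t_N,a_{N,j}>0$, $b_{N,j}\in\R$, $k_{N,j}\in\R^d$.
\end{defn}

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:f} and \ref{as:B} hold.
\begin{enumerate}
\item[(i)] If $\beta(\lambda)^2/\lambda$ is constant, then the stationary field is reversible for every cosine kernel and every $\eps>0$. Consequently every attainable process is reversible.
\item[(ii)] Otherwise, for every $m$ and every dissipative vector field $b$ on $\R^m$, the stationary solution of $\mathrm dX_t=b(X_t)\dd t+\mathrm dW_t$ is attainable.
\end{enumerate}
\end{thm}

Part (i) is classical. On the range of $K$ with the norm $\|K^{-1/2}\cdot\|_H$, the drift is a gradient \cite[Lemma 2.5]{KT} and the noise is a multiple of a standard Brownian motion. So the process is reversible \cite{Kol}, and reversibility passes to observables and to limits in law.

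From now on we are in case (ii). Rescaling time, $K$ and the argument of $\beta$, we may take $\alpha=1$. The class of attainable processes is closed under limits in law, by a diagonal argument. It is also closed under linear changes of time and under shifting, positively scaling or deleting coordinates.

\subsection{Fields on a torus}
Give $\T^D=(\R/2\pi\Z)^D$ its Haar probability measure. Let $\mathcal Q=-\mathcal Q\subset\Z^D$ be finite, and let $\lambda_q=\lambda_{-q}>0$ for $q\in\mathcal Q$. The associated \emph{torus field} is the stationary real trigonometric polynomial $u=\sum_{q\in\mathcal Q}u_q\ee^{\ii q\cdot x}$ solving
\begin{equation}\label{eq:torus}
\mathrm du_q=\big[-u_q+\lambda_q\widehat{f(u)}(q)\big]\dd t+\eps\beta(\lambda_q)\dd W_q,
\end{equation}
where the $W_q$ are the Fourier coefficients of a cylindrical Wiener process on $L^2(\T^D)$. By the next lemma, torus fields of any dimension may be used in Definition~\ref{def:att}.

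\begin{lem}\label{lem:torus}
For every torus field there are cosine kernels $J_N$ and vectors $k_{N,q}$ such that the stationary fields with noise level $\eps|\Bcal|^{1/2}$ satisfy $(\hat U^N(k_{N,q}))_q\to(u_q)_q$ in law.
\end{lem}

\begin{proof}
Normalize the measure on $\Bcal$; this turns the noise level into $\eps$. Choose $\omega\in\R^D$ with rationally independent entries and put $\iota_N(x)=Nx_1\omega\in\T^D$. By the Riemann--Lebesgue lemma, the image measure under $\iota_N$ converges weakly to Haar measure.

Let the vector $\psi$ list the functions $\sqrt{2\lambda_q}\cos(q\cdot x)$ and $\sqrt{2\lambda_q}\sin(q\cdot x)$, for one $q$ from each pair $\pm q\neq0$, and the constant $\sqrt{\lambda_0}$ if $0\in\mathcal Q$. Put $Ea=a\cdot\psi\circ\iota_N$ and
\[
k_{N,q}=N(q\cdot\omega)(1,0,\dots,0),\qquad J_N(x)=|\Bcal|^{-1}\sum_q\lambda_q\cos(k_{N,q}\cdot x).
\]
Then $K=EE^*$, and $G_N=E^*E$ converges to the diagonal matrix of the $\lambda_q$. For large $N$ we have $\beta(K)=EG_N^{-1}\beta(G_N)E^*$. Thus $U^N=Ea$, where $a$ has drift $-a+E^*F(Ea)$ and noise covariance $\eps^2\beta(G_N)^2G_N^{-1}$. These coefficients converge locally uniformly to those of \eqref{eq:torus} in the coordinates $u=a\cdot\psi$. The stationary laws are tight because $f$ is bounded, so Lemma~\ref{lem:limit} applies. Finally, the linear functional $a\mapsto\widehat{Ea}(k_{N,q})$ converges to $a\mapsto u_q$.
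\end{proof}

\section{Amplitude equations with nonreciprocal coupling}\label{sec:amp}

For $\mu\in\R^n$ and $g\in\R^{n\times n}$ consider the system in $\C^n$
\begin{equation}\label{eq:SL}
\mathrm dZ_i=Z_i\Big(\mu_i-\sum_jg_{ij}|Z_j|^2\Big)\dd t+\mathrm dW_i,
\end{equation}
with independent standard planar Brownian motions. Call $g$ \emph{coercive} if there are $w_i>0$ with $\sum_iw_ir_i(gr)_i\ge c|r|^2$ for $r\in[0,\infty)^n$. In that case \eqref{eq:SL} is regular. We say that $(\mu,g)$ is attainable if the moduli $(|Z_i|)_i$ of its stationary solution are.

\begin{prop}\label{prop:amp}
For every $n\ge2$ and $A\in\R^{n\times n}$ there is $\ell\in\R^n$ such that $g_{ij}=A_{ij}+\ell_j$ is positive for all $i,j$, and $(\mu,g)$ is attainable for every $\mu\in\R^n$.
\end{prop}

The proof occupies this section. We write $\Lcal V$ and $\Gamma(V)$ for the drift and the quadratic variation rate of a function $V$ of a diffusion.

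\subsection{The reference kernel}
Let $v_*>0$ be small and put $f_k=f^{(k)}(v_*)$. Then $f_1>0$, $f_2\ne0$, $f_3<0$, and $f_2\to0$ as $v_*\to0$. Let $\mathcal V$ be the space of real trigonometric polynomials on $\T^n$ with frequencies $0$, $\pm e_i$ and $\pm(e_i+e_j)$, $i\le j$. Write $D_q=\lambda_q^{-1}-f_1$. The \emph{reference values} $\lambda_q^*$ are defined by
\begin{equation}\label{eq:ref}
\lambda_0=\frac{v_*}{f(v_*)},\qquad D_{e_i}=0,\qquad D_{2e_i}=\frac{3f_2^2}{|f_3|},\qquad D_{e_i+e_j}=\frac{3f_2^2}{2|f_3|}\quad(i<j).
\end{equation}
Note that $D_0\to\infty$ as $v_*\to0$. Without noise, the constant $v_*$ is an equilibrium of \eqref{eq:torus}. For $u=v_*+h$ the time derivative of $\sum_q|h_q|^2/\lambda_q^*$ is $-2\mathcal D(h)$, where
\[
\mathcal D(h)=\sum_qD_q|h_q|^2-\int h\,\big(f(v_*+h)-f(v_*)-f_1h\big).
\]

\begin{lem}\label{lem:diss}
If $v_*$ is small, then $\mathcal D(h)>0$ for all $h\in\mathcal V\setminus\{0\}$, and $\mathcal D(h)\ge f_1\|h\|_2^2-C\|h\|_2$.
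\end{lem}

\begin{proof}
Split $h=h_0+h^{(1)}+h^{(2)}$, where $h^{(1)}=2\re\phi$ and $\phi=\sum_ih_{e_i}\ee^{\ii x_i}$. Put $y=\|h\|_4^2$. Since $h^{(1)}$ is the odd part of $h$ under translation by $(\pi,\dots,\pi)$, we have $6\int|\phi|^4=\|h^{(1)}\|_4^4\le y^2$. Comparing coordinate sums of frequencies gives
\[
\int h^3=h_0^3+3h_0\|h-h_0\|_2^2+3\int2\re(\phi^2)\,h^{(2)}.
\]
As $\|2\re\phi^2\|_2^2=2\int|\phi|^4$, it follows that $|\int h^3|\le(3|h_0|+\sqrt3\|h^{(2)}\|_2)y$. If $\|h\|_\infty\le\delta$, Taylor's formula and completion of squares yield
\begin{align*}
\mathcal D(h)&\ge D_0h_0^2+\frac{3f_2^2}{2|f_3|}\|h^{(2)}\|_2^2-\frac{|f_2|}2\big(3|h_0|+\sqrt3\|h^{(2)}\|_2\big)y+\Big(\frac{|f_3|}6-C\delta\Big)y^2\\
&\ge\Big(\frac{|f_3|}{24}-\frac{9f_2^2}{16D_0}-C\delta\Big)y^2 .
\end{align*}
Fix $\delta$ so that the last bracket is positive for all small $v_*$.

For $\|h\|_\infty\ge\delta$ we drop the terms $D_q|h_q|^2\ge0$. The remaining expression is at least $f_1\|h\|_2^2-\|f\|_\infty\|h\|_2$, which leaves a compact set of $h$ that is independent of $v_*$. On it the expression converges uniformly, as $v_*\to0$, to $\int h(f'(0)h-f(h)+f(0))$. This is positive by Assumption~\ref{as:f}.
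\end{proof}

\subsection{Auxiliary modes}
By analyticity there are $\kappa,\kappa'\in(0,1/(2f'(0)))$ with
\begin{equation}\label{eq:temp}
\beta(\kappa)^2/\kappa\ne\beta(\kappa')^2/\kappa' .
\end{equation}
Put $\Lambda=\diag(\kappa_0,\kappa_1,\kappa_2)=\diag(\kappa,\kappa',\kappa)$. A \emph{type} is an ordered pair $\tau=(i,j)$ with $i\ne j$. It carries the frequencies $q_0=0$, $q_1=e_i$, $q_2=e_j$ and a weight $s_\tau\ge0$.

Take $\lfloor s_\tau\eps^{-2}\rfloor$ copies of each type, $M$ in all, and give the $l$th copy its own torus coordinate $y_l$. We consider the torus field on $\T^n\times\T^M$ of the form
\[
u(x,y)=v(x)+\sum_{l=1}^M\Xi_l,\qquad\Xi_l=2\re\big(\phi_l(x)\ee^{\ii y_l}\big),\qquad\phi_l(x)=\sum_{a=0}^2\xi_{l,a}\ee^{\ii q_a\cdot x}.
\]
Here $v\in\mathcal V$, with eigenvalues $\lambda_q$ close to $\lambda_q^*$, and the mode $\xi_{l,a}$ has eigenvalue $\kappa_a$. Define
\[
\Sigma_\tau=\sum_{l\text{ of type }\tau}\xi_l\xi_l^*,\qquad S(x)=\sum_\tau\sum_{a,b}\Sigma_{\tau,ab}\ee^{\ii(q_a-q_b)\cdot x}=\sum_l|\phi_l(x)|^2,\qquad\Ecal=\sum_l|\xi_l|^4 .
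\]
The variable $Y=(v,(\Sigma_\tau)_\tau)$ lies in a real vector space whose dimension does not depend on $\eps$.

Let $\bar f(v,S)$ be the mean of $f$ under the normal law with mean $v$ and variance $2S$. It is smooth on $\R\times[0,\infty)$, with $\partial_S\bar f=\partial_v^2\bar f$. We extend it smoothly to $\R^2$. For a real function $g$ on $\T^n$ let $T_\tau(g)$ be the Hermitian matrix $(\hat g(q_a-q_b))_{a,b}$. Define a vector field $G$ by
\begin{equation}\label{eq:mf}
\begin{aligned}
\dot v_q&=-v_q+\lambda_q\widehat{\bar f(v,S)}(q),\\
\dot\Sigma_\tau&=-2\Sigma_\tau+\Lambda T_\tau\Sigma_\tau+\Sigma_\tau T_\tau\Lambda+s_\tau\beta(\Lambda)^2,\qquad T_\tau=T_\tau\big(\partial_v\bar f(v,S)\big).
\end{aligned}
\end{equation}
It is equivariant under translations of $x$ and under $x\mapsto-x$, which conjugates all $v_q$ and $\Sigma_{\tau,ab}$.

\begin{lem}\label{lem:closure}
The following hold uniformly for $\eps\le1$, bounded $s$ and $\lambda_q$ near $\lambda_q^*$.
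\begin{enumerate}
\item[(i)] $V_2=\sum_\tau\tr(\Lambda^{-1}\Sigma_\tau)$ satisfies $\Lcal V_2\le-V_2+C|s|$, and $\E\Ecal\le C\eps^2$.
\item[(ii)] For $Y$ in a bounded set, $|\Lcal Y-G(Y)|\le C(\eps^2+\Ecal)$.
\item[(iii)] $\Gamma(Y)=\eps^2Q(Y)$, where $Q$ is equivariant, affine in $Y$ and smooth in the $\lambda_q$.
\end{enumerate}
\end{lem}

\begin{proof}
Put $V^l=\xi_l^*\Lambda^{-1}\xi_l$. Since $u-\Xi_l$ does not depend on $y_l$,
\[
\int f(u)\Xi_l=\int\big(f(u)-f(u-\Xi_l)\big)\Xi_l\le2f'(0)|\xi_l|^2\le V^l.
\]
Hence $\Lcal V^l=-2V^l+\int f(u)\Xi_l+C\eps^2\le-V^l+C\eps^2$. Also $\Gamma(V^l)\le C\eps^2V^l$, so $\Lcal(V^l)^2\le-(V^l)^2+C\eps^4$. Summation over the $M\le C|s|\eps^{-2}$ copies and Lemma~\ref{lem:lyap}(i) give (i).

For fixed $x$ and $\xi$, the $\Xi_l$ are independent symmetric random variables on $\T^M$, with variances $2|\phi_l|^2$ and bounds $2|\phi_l|$. Replace them one at a time by Gaussian variables, as in Lindeberg's argument. Three moments agree, so
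\[
\int f(u)\dd y=\bar f(v,S)+O(\Ecal),\qquad\int f'(u-\Xi_l)\dd y=\partial_v\bar f(v,S)+O(|\xi_l|^2+\Ecal).
\]
The first estimate is (ii) for $v$. Next expand $f(u)$ in $\Xi_l$. Against $\ee^{-\ii y_l}$, the terms of orders zero and two integrate to zero, and we obtain
\[
\int f(u)\ee^{-\ii y_l}\dd y=\phi_l\,\partial_v\bar f(v,S)+O(|\xi_l|^3+|\xi_l|\Ecal).
\]
Thus $\Lcal\xi_l=-\xi_l+\Lambda T_\tau\xi_l+O(|\xi_l|^3+|\xi_l|\Ecal)$. It\^o's formula for $\xi_l\xi_l^*$ now gives (ii), because $\eps^2\lfloor s_\tau\eps^{-2}\rfloor=s_\tau+O(\eps^2)$.

The martingale part of $\mathrm d\Sigma_\tau$ is $\eps\sum_l\beta(\Lambda)\dd W_l\,\xi_l^*$ plus its adjoint. The $W_l$ are independent complex Brownian motions in $\C^3$, so its covariance is linear in $\Sigma_\tau$. The noise in $v$ is additive and independent of them. This proves (iii).
\end{proof}

\subsection{Normal form}
Our parameters are $p=((D_{e_i+e_j})_{i\le j},(s_\tau)_\tau)$. The value $p_0$ is given by \eqref{eq:ref} and $s=0$, and $\lambda_0=\lambda_0^*$ throughout. In this subsection and the next, which concern only $G$ and $Q$, the $s_\tau$ may have either sign.

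At the reference values, $Y_*=(v_*,0)$ is an equilibrium. The linearization is triangular, with eigenvalues $-\lambda_qD_q$ and $-(d_a+d_b)$, where $d_a=1-\kappa_af_1\ge\frac12$. They are negative, except for the zeros belonging to $z_i:=v_{e_i}$. For $p$ near $p_0$, the implicit function theorem gives a translation invariant equilibrium $Y_p$, which does not depend on the $\lambda_{e_i}$.

The linearization at $Y_p$ acts by a real matrix on the complex coordinates that transform like $z_i$. This matrix has a simple eigenvalue near $0$, whose derivative in $\lambda_{e_i}$ is $f_1\neq0$ at the reference values. So the eigenvalue vanishes for a smooth choice $\lambda_{e_i}=\lambda_i(p)$. Let $G_p$ be the resulting vector field.

Take linear coordinates $(\zeta,\eta)$ of $Y-Y_p$ along the kernel and the stable subspace, normalized by $\zeta=z\in\C^n$ on the kernel. Put $\varrho=|\zeta|^4+|\eta|^2$. By equivariance, $\dot\zeta$ contains no term quadratic in $\zeta$. Hence
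\[
\dot\zeta=P_1(\zeta,\eta)+P_3(\zeta)+O(\varrho),\qquad\dot\eta=\Acal\eta+P_2(\zeta)+O\big((|\zeta|+|\eta|)\varrho^{1/2}\big),
\]
with $P_1$ bilinear, $P_2$ quadratic, $P_3$ cubic and $\Acal$ stable. Replace $\eta$ by $\eta+\Acal^{-1}P_2(\zeta)$, and then $\zeta$ by $\zeta-P_1(\zeta,\Acal^{-1}\eta)$. This removes $P_2$ and $P_1$. Equivariance determines the form of the remaining cubic term, and
\begin{equation}\label{eq:nf}
\dot\zeta_i=-\zeta_i\sum_jg_{ij}(p)|\zeta_j|^2+O(\varrho),\qquad\dot\eta=\Acal\eta+O\big((|\zeta|+|\eta|)\varrho^{1/2}\big),\qquad z=\zeta+O(\varrho^{1/2}),
\end{equation}
with real $g_{ij}(p)$. All objects are smooth in $p$, and \eqref{eq:nf} holds uniformly on a fixed neighborhood $\mathcal U$ of $Y_*$.

Let $\theta_i(p)=\partial\zeta_i/\partial z_i$ at $Y_p$, the other original coordinates being held fixed. It is real, and equals $1$ if $s=0$. By equivariance, the image of $Q(Y_p)$ under $\mathrm D\zeta$ is the covariance of independent isotropic planar noises, with variances $\sigma_i(p)^2$ per real component. If $s=0$, then $\lambda_i=1/f_1$ and $\sigma_i^2=\beta(1/f_1)^2/2>0$. Define
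\[
\Psi(p)=\big(g_{ij}(p)\,\sigma_j(p)^2\big)_{i,j}.
\]

\subsection{The coupling matrix}
Let $\mathcal R$ be the space of matrices whose entries depend only on the column index. The next lemma is the only place where \eqref{eq:temp} is used.

\begin{lem}\label{lem:key}
If $v_*$ is small, the following holds. For every $A\in\R^{n\times n}$ there are parameters $p$ arbitrarily close to $p_0$, with all $s_\tau>0$, such that $\Psi(p)$ has positive entries and $\Psi(p)\in\delta A+\mathcal R$ for some $\delta>0$.
\end{lem}

\begin{proof}
\emph{Step 1: elimination of the stable variables.} For small $z$ let $Y_p(z)$ be the point near $Y_p$ with $v_{e_i}=z_i$ at which all other components of $G_p$ vanish. Write $r_i=|z_i|^2$ and $\bar r=\sum_ir_i$. The map $Y_p(\cdot)$ is equivariant and tangent to the kernel of $\mathrm DG_p(Y_p)$. At $Y_p(z)$ we therefore have
\begin{equation}\label{eq:LS}
\widehat{\bar f(v,S)}(e_i)-z_i/\lambda_i=-z_i\sum_j\tilde g_{ij}(p)r_j+O(|z|^5)
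\end{equation}
for a real matrix $\tilde g$. At the same point $\zeta=z+O(|z|^2)$ and $\varrho=O(|z|^4)$. Comparison with \eqref{eq:nf} gives
\begin{equation}\label{eq:Psi}
\Psi_{ij}=\theta_i\lambda_i\,\tilde g_{ij}\,\sigma_j^2 .
\end{equation}

If $s=0$, then $\Sigma_\tau=0$ and, up to $O(|z|^4)$,
\[
v_0=v_*+\frac{f_2\bar r}{D_0},\qquad v_{2e_i}=\frac{f_2z_i^2}{2D_{2e_i}},\qquad v_{e_i+e_j}=\frac{f_2z_iz_j}{D_{e_i+e_j}}\quad(i\ne j).
\]
Inserting this in \eqref{eq:LS}, we find
\[
\tilde g_{ii}=\frac{|f_3|}2-\frac{f_2^2}{D_0}-\frac{f_2^2}{2D_{2e_i}},\qquad\tilde g_{ij}=|f_3|-\frac{f_2^2}{D_0}-\frac{f_2^2}{D_{e_i+e_j}}\quad(i\ne j).
\]
At $p_0$ all entries equal $|f_3|/3-f_2^2/D_0>0$. So $\Psi(p_0)$ is a positive constant matrix, and the derivatives of $\Psi$ in the $D$-parameters span the symmetric matrices.

\emph{Step 2: the force exerted by one type.} Fix $\tau=(i,j)$ and vary only $s=s_\tau$. For a small Hermitian matrix $t$ let $\Sigma[t]$ solve
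\[
(d_a+d_b)\Sigma_{ab}=\big(\Lambda t\Sigma+\Sigma t\Lambda+\beta(\Lambda)^2\big)_{ab}.
\]
Solving $\dot\Sigma_\tau=0$ for given $v$ near $v_*$ yields $\Sigma_\tau=s\Sigma[t]+O(s^2)$, where $t=T_\tau(f'(v))-f_1I$. Moreover $\bar f(v,S)=f(v)+Sf''(v)+O(S^2)$. Hence the one-form
\[
\sum_q\big(\widehat{\bar f(v,S)}(q)-v_q/\lambda_q\big)\dd\bar v_q
\]
on $\mathcal V$ is the sum of an exact form, of $s\,\omega$ with $\omega=\tr(\Sigma[t]\dd t)$, and of $s^2$ times a smooth form. By \eqref{eq:LS}, its pullback under $z\mapsto Y_p(z)$ is $-\sum_{k,l}\tilde g_{kl}r_l\dd r_k$ up to terms of degree six, where $\mathrm dz$ counts as degree one. Take the exterior derivative and differentiate at $s=0$. This shows that
\begin{equation}\label{eq:twoform}
\sum_{k<l}\partial_s(\tilde g_{kl}-\tilde g_{lk})\dd r_k\wedge\mathrm dr_l
\end{equation}
is the part of degree four of the pullback of $\mathrm d\omega$ under $z\mapsto Y_{p_0}(z)$.

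\emph{Step 3: the curl.} Along this map,
\[
t_{10}=f_2z_i+O(|z|^3),\qquad t_{20}=f_2z_j+O(|z|^3),\qquad t_{12}=f_3z_i\bar z_j+O(|z|^4),
\]
and the three diagonal entries equal $(f_3+f_2^2/D_0)\bar r+O(|z|^4)$. Expand $\Sigma[t]=\Sigma^{(0)}+\Sigma^{(1)}+\cdots$ in powers of $t$. Then $\Sigma^{(0)}=\diag(\pi_a)$ with $\pi_a=\beta(\kappa_a)^2/(2d_a)$, and
\[
\Sigma^{(1)}_{ab}=\rho_{ab}t_{ab},\qquad\rho_{ab}=\frac{\kappa_a\pi_b+\kappa_b\pi_a}{d_a+d_b},\qquad\Sigma^{(2)}_{ab}=\sum_k\frac{\kappa_a\rho_{kb}+\kappa_b\rho_{ak}}{d_a+d_b}\,t_{ak}t_{kb}.
\]
The contributions of $\Sigma^{(0)}$ and $\Sigma^{(1)}$ to $\omega$ are closed, since $\rho$ is symmetric. In degree four, three kinds of terms remain.

(a) The contribution of $\Sigma^{(3)}$ involves only the linear parts of $t_{10}$, $t_{20}$ and their conjugates. By invariance it is a combination of the forms $r_k\dd r_l$ with $k,l\in\{i,j\}$. Its coefficients are $O(f_2^4)$ as $v_*\to0$.

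(b) The terms $t_{ak}t_{kb}\dd t_{ba}$ with a repeated index add up to a combination of $\bar r\dd r_i$, $r_i\dd\bar r$, $\bar r\dd r_j$ and $r_j\dd\bar r$.

(c) For $\{a,b,k\}=\{0,1,2\}$ let $\gamma_k$ be the coefficient of $t_{ak}t_{kb}$ in $\Sigma^{(2)}_{ab}$. These six terms add up to
\[
f_2^2f_3\big(\gamma_0\dd(r_ir_j)+\gamma_1r_i\dd r_j+\gamma_2r_j\dd r_i\big).
\]
Since $\kappa_0=\kappa_2$, we have $\gamma_1=\kappa\rho_{01}/d_0$ and $\gamma_2=\kappa(\rho_{01}+\kappa'\pi_0/d_0)/(d_0+d_1)$. Therefore
\begin{equation}\label{eq:curl}
\gamma_1-\gamma_2=\frac{\kappa(\rho_{01}d_1-\kappa'\pi_0)}{d_0(d_0+d_1)}=\frac{\kappa^2\kappa'}{2d_0(d_0+d_1)^2}\Big(\frac{\beta(\kappa')^2}{\kappa'}-\frac{\beta(\kappa)^2}{\kappa}\Big).
\end{equation}
By \eqref{eq:temp}, this stays away from zero as $v_*\to0$. Altogether, \eqref{eq:twoform} equals
\[
\gamma\dd r_i\wedge\mathrm dr_j+(b_i\dd r_i+b_j\dd r_j)\wedge\mathrm d\bar r,\qquad\gamma=f_2^2f_3(\gamma_1-\gamma_2)+O(f_2^4),
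\]
for some real $b_i,b_j$. For small $v_*$ we have $\gamma\ne0$.

\emph{Step 4: conclusion.} Let $\mathcal N$ be the sum of $\mathcal R$ and the space of symmetric matrices. It consists of the matrices whose antisymmetric part has the form $(b_k-b_l)_{k,l}$. By Step 3, $\partial_{s_\tau}\tilde g\in\gamma E_{ij}+\mathcal N$, where $E_{ij}$ is the matrix unit. Since $\tilde g(p_0)$ is a constant matrix, the derivatives of the other factors in \eqref{eq:Psi} contribute only elements of $\mathcal N$. Together with Step 1, this shows that $\bar\Psi=\Psi\bmod\mathcal R$ is a submersion at $p_0$, with $\bar\Psi(p_0)=0$.

The derivative of $\Psi$ in the direction $s_\tau\equiv1$ is invariant under permutations of $1,\dots,n$. It is therefore symmetric, and can be cancelled by varying the $D$-parameters. Thus the manifold $\bar\Psi^{-1}(0)$ has a tangent vector at $p_0$ with all $s$-components equal to $1$, and it contains points with all $s_\tau>0$ arbitrarily close to $p_0$. Near such a point $\bar\Psi$ is open, so it takes the value $\delta A$ for all small $\delta>0$.
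\end{proof}

\subsection{Passage to the limit}
Fix $v_*$ as in Lemmas \ref{lem:diss} and \ref{lem:key}. For $p$ near $p_0$ with $s\ge0$, and for $\nu\in\R^n$, consider the torus field with $\lambda_{e_i}=\lambda_i(p)+\eps\nu_i$.

\begin{lem}\label{lem:amp}
If $p$ is close enough to $p_0$, then for every $\nu$ the process $\eps^{-1/2}z(t/\eps)$ converges in law, as $\eps\to0$, to the stationary solution of
\begin{equation}\label{eq:lim}
\mathrm dZ_i=Z_i\Big(\frac{\theta_i\nu_i}{\lambda_i}-\sum_jg_{ij}(p)|Z_j|^2\Big)\dd t+\sigma_i\dd W_i .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: a local Lyapunov function.} Let $q(\eta)$ be a positive definite quadratic form with $\mathrm Dq(\eta)\Acal\eta\le-|\eta|^2$, and put $V_0=|\zeta|^2+q(\eta)$. The $g_{ij}$ are bounded below by a positive constant. After shrinking $\mathcal U$, \eqref{eq:nf} gives $\dot V_0\le-c\varrho$ on $\mathcal U$ for all $p$ near $p_0$. The detuning $\eps\nu$ changes $G_p$ by $O(\eps(|\zeta|+|\eta|))$, hence $\dot V_0$ by $O(\eps\varrho^{1/2})$. By Young's inequality and Lemma~\ref{lem:closure},
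\begin{equation}\label{eq:loc}
\Lcal V_0\le-c\varrho+C(\eps^2+\Ecal)\quad\text{on }\mathcal U .
\end{equation}

\emph{Step 2: a global Lyapunov function.} Put $h=v-v_*$ and $V_1=\sum_q|h_q|^2/\lambda_q^*$. Since $|\int f(u)\dd y-f(v)|\le C\min(V_2,1)$,
\[
\Lcal V_1\le-2\mathcal D(h)+C\|h\|_2\big(\min(V_2,1)+|p-p_0|+\eps|\nu|\big)+C\eps^2 .
\]
By Lemma~\ref{lem:diss}, the right-hand side is at most $-\mathcal D(h)$ outside a bounded set of $h$. So for a large constant $L$, Lemma~\ref{lem:closure}(i) shows that $V=V_1+LV_2$ satisfies
\[
\Lcal V\le-\mathcal D(h)-V_2+C(|p-p_0|+\eps|\nu|+\eps^2).
\]
Choose $\delta_0>0$ such that all states with $V\le3\delta_0$ lie in a compact subset of $\mathcal U$. If $p$ is close to $p_0$, independently of $\nu$, then $V(Y_p)<\delta_0$, and $\Lcal V\le-c$ on $\{V\ge\delta_0\}$ for small $\eps$. Fix such a $p$.

Let $\chi$ be a smooth cutoff that is $1$ on $[0,2\delta_0]$ and $0$ on $[3\delta_0,\infty)$. Let $\vartheta$ be smooth and convex, zero on $[0,\delta_0]$, with slope $1$ on $[2\delta_0,\infty)$. Then $\Lcal\vartheta(V)\le-c1_{\{V\ge2\delta_0\}}+C\eps^2$, while $\Lcal(\chi(V)V_0)\le C(1+\Ecal)$ everywhere. Apply Lemma~\ref{lem:lyap}(i) to $\chi(V)V_0+L'\vartheta(V)$ with $L'$ large. Using \eqref{eq:loc} and $\E\Ecal\le C\eps^2$, we get
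\begin{equation}\label{eq:conc}
\E[\varrho;\,V<2\delta_0]+\P(V\ge2\delta_0)\le C\eps^2 .
\end{equation}

\emph{Step 3: the limit equation.} Let $Z^\eps(t)$ be the value of $\eps^{-1/2}\chi(V)\zeta$ at time $t/\eps$. By \eqref{eq:conc}, $\E|Z^\eps|^4\le C$. By \eqref{eq:LS}, the detuning adds $\eps\theta_i\nu_i\zeta_i/\lambda_i+O(\eps\varrho^{1/2})$ to $\dot\zeta_i$. On bounded sets of $Z^\eps$, the drift of $Z^\eps$ thus differs from that of \eqref{eq:lim} by at most
\[
C\eps^{-3/2}\big(\varrho1_{\{V<2\delta_0\}}+1_{\{V\ge2\delta_0\}}+\eps^2+\Ecal\big).
\]
The expectation of this is $O(\eps^{1/2})$. The matrix $\Gamma(Z^\eps)$ is bounded. It converges in probability to the covariance in \eqref{eq:lim}, because $Y\to Y_p$ in probability. By Lemma~\ref{lem:limit}, $Z^\eps$ converges to the stationary solution of \eqref{eq:lim}.

\emph{Step 4: return to $z$.} Fix $T,R,\delta>0$, and stop the field when $|\zeta|\ge R\sqrt\eps$ or $q(\eta)\ge\delta\eps$. Stop at once if initially $V\ge2\delta_0$. For small $\eps$ we have $V<2\delta_0$ and $\Lcal\eta=\Acal\eta+O(\eps+\Ecal)$ before stopping. Hence
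\[
\Lcal(q^2)\le-c|\eta|^4+C|\eta|^3(\eps+\Ecal)+C\eps^2|\eta|^2\le C(\eps^4+\eps^{3/2}\Ecal).
\]
Initially $q(\eta)/\eps\to0$ in probability, by \eqref{eq:conc}. By Lemma~\ref{lem:lyap}(ii), the stopped process reaches $q=\delta\eps$ before time $T/\eps$ with probability at most $o(1)+C\eps^{-1}\eps^{7/2}\eps^{-2}=o(1)$. By Step 3, stopping through $\zeta$ is unlikely for large $R$. As $\delta$ is arbitrary, the last relation in \eqref{eq:nf} gives $\sup_{t\le T}|\eps^{-1/2}z(t/\eps)-Z^\eps(t)|\to0$ in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:amp}]
Choose $p$ by Lemma~\ref{lem:key}, close enough to $p_0$ for Lemma~\ref{lem:amp}, and write $\Psi_{ij}(p)=\delta(A_{ij}+\ell_j)$. If $Z$ solves \eqref{eq:lim}, then $\delta^{1/4}\sigma_i^{-1}Z_i(t/\sqrt\delta)$ solves \eqref{eq:SL} with $g=\Psi(p)/\delta$ and $\mu_i=\theta_i\nu_i/(\lambda_i\sqrt\delta)$. The vector $\nu$ is arbitrary, and the $z_i$ are Fourier coefficients of torus fields. Lemma~\ref{lem:torus} completes the proof.
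\end{proof}

\section{From amplitude equations to general diffusions}\label{sec:general}

\subsection{Removal of the common term}
The vector $\ell$ in Proposition~\ref{prop:amp} changes all growth rates by the same amount. One additional mode of large amplitude absorbs this change.

\begin{prop}\label{prop:coercive}
$(\mu,A)$ is attainable for every $\mu\in\R^n$ and every coercive $A\in\R^{n\times n}$.
\end{prop}

\begin{proof}
Border $A$ by a zero row and column with index $0$ and apply Proposition~\ref{prop:amp}. Row $0$ shows that $\ell_0,\dots,\ell_n>0$. Write $r_j=|Z_j|^2$ and $\pi_i=\mu_i-(Ar)_i$. For every $R$, the moduli of the stationary solution of
\[
\mathrm dZ_0=Z_0P\dd t+\mathrm dW_0,\qquad\mathrm dZ_i=Z_i(P+\pi_i)\dd t+\mathrm dW_i\quad(1\le i\le n)
\]
are attainable, where $L=\sum_{j\ge0}\ell_jr_j$ and $P=R^2-L$. We let $R\to\infty$.

With the weights from the definition of coercivity, put
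\[
S_1=\sum_{i\ge1}w_ir_i,\qquad S=\ell_0r_0+S_1,\qquad\Pi=\sum_{i\ge1}w_ir_i\pi_i .
\]
Then $S$ and $L$ are comparable, $|S-L|\le CS_1$, and
\[
\Lcal S=2PS+2\Pi+c_0,\qquad\Gamma(S)\le CS,\qquad-C(S_1+S_1^2)\le\Pi\le C-cS_1^2,
\]
with a constant $c_0>0$. Lemma~\ref{lem:lyap}(i), applied to powers of $S$, bounds every moment of $S/R^2$ uniformly in $R$. For a small $a\in(0,1)$ and large $R$, we have $\Lcal\ee^{-S}\le-c_0\ee^{-S}$ on $\{S\le2aR^2\}$, and $\Lcal\ee^{-S}\le CR^4\ee^{-2aR^2}$ elsewhere. The same lemma gives
\begin{equation}\label{eq:low}
\P(S\le aR^2)\le CR^4\ee^{-aR^2}.
\end{equation}

Let $\tilde S=R^2\chi(S/R^2)$, where $\chi>0$ is smooth on $[0,\infty)$ and $\chi(t)=t$ for $t\ge a$. For $\delta\in(0,1)$, the function $\log\tilde S-\log(r_0+\delta)$ is bounded below. Since $\log(|Z_0|^2+\delta)$ is subharmonic, its drift is at most
\[
\frac{2|P|\delta}{r_0+\delta}+\frac{C-cS_1^2}S\quad\text{on }\{S>aR^2\},
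\]
and at most $CR^2$ elsewhere. Apply Lemma~\ref{lem:lyap}(i) and let $\delta\to0$, using $r_0>0$ a.s. With \eqref{eq:low} this gives $\E[S_1^2/S;\,S>aR^2]\le CR^{-2}$. The Cauchy--Schwarz inequality then yields $\E S_1\le C$. Next,
\begin{equation}\label{eq:P}
\Lcal P^2\le-4LP^2+C|P|(1+S_1^2)+CL .
\end{equation}
We know that $S_1/R^2\to0$ in probability, with all moments bounded. Hence $\E[LP^2]=o(R^6)$. By \eqref{eq:low}, $P/R^2\to0$ and $S/R^2\to1$ in probability, and so in every $L^k(\P)$, $k<\infty$.

Put $\tilde Z_i=RZ_i/\sqrt{\tilde S}$ for $i\ge1$. These variables are tight. On $\{S>aR^2\}$ the term $P$ cancels in It\^o's formula:
\[
\Lcal\tilde Z_i=\tilde Z_i(\pi_i-\Pi/S)+O(|\tilde Z|/S),\qquad\Gamma(\tilde Z)=\frac{R^2}S\big(I+O(|\tilde Z|/R)\big),\qquad r_i=|\tilde Z_i|^2\frac S{R^2}.
\]
On the complement, the coefficients are bounded by a power of $R$, and \eqref{eq:low} applies. By Lemma~\ref{lem:limit}, $\tilde Z$ converges to the stationary solution of \eqref{eq:SL} with data $(\mu,A)$.

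Finally, stop when $|\tilde Z|\ge R'$ or $|P|\ge\delta R^2$. Until then $S_1$ is bounded, so $\Lcal P^2\le CR^2$ by \eqref{eq:P}. Lemma~\ref{lem:lyap}(ii), with threshold $\delta^2R^4$, shows that $S/R^2\to1$ in probability uniformly on bounded time intervals. Thus $(Z_i)_{i\ge1}$ has the same limit as $\tilde Z$.
\end{proof}

\subsection{General growth rates}
We now use fast modes as the hidden layer of a network.

\begin{prop}\label{prop:growth}
Let $\mu\in\R$, and let $\varphi:[0,\infty)^m\to\R^m$ be Lipschitz with compact support. Then the moduli of the stationary solution of
\begin{equation}\label{eq:Kol}
\mathrm dZ_k=Z_k\big(\mu-r_k+\varphi_k(r)\big)\dd t+\mathrm dW_k,\qquad r_k=|Z_k|^2,
\end{equation}
in $\C^m$ are attainable.
\end{prop}

\begin{proof}
Let $\psi(s)$ be the mean of the probability density proportional to $\pi_s(y)=\ee^{sy-y^2/2}$ on $[0,\infty)$. It is positive and increasing. Integration by parts gives $\psi(s)=s+1/\int_0^\infty\pi_s$, so $|\psi(s)-s_+|\le\psi(0)$. The derivatives of $\psi$ are cumulants, and are bounded on every half-line $s\le C$.

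We first treat, in place of compactly supported $\varphi$, finite sums
\begin{equation}\label{eq:net}
\varphi_k(r)=\sum_iC_{ki}\psi(s_i),\qquad s_i=a_i-\xi_i\cdot r,\qquad a_i\in\R,\ \xi_i\in(0,\infty)^m .
\end{equation}
These are bounded and smooth. For $\eta\in(0,1)$ put $y_i=|Z_i'|^2/\eta$ and consider
\[
\mathrm dZ_k=Z_k\Big(\mu-r_k+\sum_iC_{ki}y_i\Big)\dd t+\mathrm dW_k,\qquad\mathrm dZ_i'=\eta^{-1}Z_i'(s_i-y_i)\dd t+\mathrm dW_i' .
\]
This has the form \eqref{eq:SL}. With weight $1$ on the $Z_k$ and $w$ on the $Z_i'$, the relevant quadratic form is at least $|r|^2-\sum C_{ki}r_ky_i+w|y|^2$. So the matrix is coercive, and Proposition~\ref{prop:coercive} applies.

The generator acts on functions of $y_i$ as $\eta^{-1}\mathcal G_{s_i}$, where
\[
\mathcal G_s=2y\partial_y^2+2\big(1+y(s-y)\big)\partial_y=2\pi_s^{-1}\partial_y(y\pi_s\partial_y).
\]
Since $s_i\le a_i$, Lemma~\ref{lem:lyap}(i) bounds all moments of $y_i$, and then those of $r_k$, uniformly in $\eta$. Define $\chi$ by $\chi(s,0)=0$ and
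\[
\partial_y\chi(s,y)=\frac1{2y}\int_0^\infty\big(y+t-\psi(s)\big)\ee^{(s-y)t-t^2/2}\dd t .
\]
Then $\mathcal G_s\chi=\psi(s)-y$. The integral vanishes at $y=0$, and it is $O(1+y)$ together with its derivatives, uniformly for $s\le\max_ia_i$. Hence $\chi$ is smooth and obeys the same bounds. For
\[
\tilde Z_k=Z_k\Big(1+\eta\sum_iC_{ki}\chi(s_i,y_i)\Big),
\]
It\^o's formula gives the drift and covariance of \eqref{eq:Kol}, up to errors bounded by $\eta$ times a polynomial in $(r,y)$. By Lemma~\ref{lem:limit}, $\tilde Z$ converges to the stationary solution of \eqref{eq:Kol} as $\eta\to0$. Moreover $\Lcal y_i^2\le C/\eta$, so Lemma~\ref{lem:lyap}(ii) gives $\sup_{t\le T}\eta y_i\to0$ in probability. Thus $Z$ has the same limit.

Now consider the uniform closure of the span of the functions $\psi(a-\xi\cdot r)$. It contains $(a-\xi\cdot r)_+$, because $\psi(Ns)/N\to s_+$ uniformly. Hence it contains
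\[
\ee^{-\xi\cdot r}=\int_0^\infty(a-\xi\cdot r)_+\ee^{-a}\dd a,\qquad\xi\in(0,\infty)^m .
\]
By the Stone--Weierstrass theorem it contains $C_0([0,\infty)^m)$. So the given $\varphi$ is a uniform limit of maps \eqref{eq:net}. The corresponding stationary laws are tight by Lemma~\ref{lem:lyap}(i), and Lemma~\ref{lem:limit} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}(ii)}
For $R\ge2$ and $\rho\in(0,\infty)^m$ put
\[
x_k=\rho_k-R,\qquad b^0_k=\rho_k(R^2-\rho_k^2)+\frac1{2\rho_k}.
\]
If $\rho_k\le R/2$, then $x_kb^0_k\le-\rho_kR^3/4-R/(4\rho_k)\le-R^2/2\le-x_k^2/2$. Otherwise $x_kb_k^0\le\frac12-x_k^2$. Hence $x\cdot b^0\le(m-|x|^2)/2$.

Let $0\le\chi\le1$ be a smooth cutoff that is $1$ for $|x|\le\frac14$ and $0$ for $|x|\ge\frac12$. Define
\[
b^R=\chi(x/R)\,b(x)+\big(1-\chi(x/R)\big)b^0,\qquad\varphi_k=(b^R_k-b^0_k)/\rho_k .
\]
As a function of $r=(\rho_k^2)_k$, the map $\varphi$ is Lipschitz with compact support. Let $Z$ be the stationary solution of \eqref{eq:Kol} with $\mu=R^2$. By Girsanov's theorem, applied locally, no $Z_k$ hits zero. So $X^R=(|Z_k|-R)_k$ solves $\mathrm dX^R=b^R\dd t+\mathrm dW$ with a standard Brownian motion in $\R^m$. It is attainable by Proposition~\ref{prop:growth}.

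We have $x\cdot b^R\le C-c|x|^2$ uniformly in $R$, so $\E|X^R|^2\le C$ by Lemma~\ref{lem:lyap}(i). Since $b^R=b$ for $|x|\le R/4$, Lemma~\ref{lem:limit} shows that $X^R$ converges in law to the stationary solution of $\mathrm dX=b(X)\dd t+\mathrm dW$. \qed

\section{Examples}\label{sec:ex}

\begin{ex}
Case (ii) of Theorem~\ref{thm:main} applies to $B=K^\theta$ for every $\theta>0$ except $\theta=\frac12$. The choice $B=K$ describes white noise that is added to the firing rate and filtered by the synapses. Admissible targets include the Lorenz system with additive noise, which is dissipative after the usual shift of the third coordinate.
\end{ex}

Let $P_t$ be the transition semigroup of \eqref{eq:amari} and $\mu^\eps$ its invariant measure. If $P_t$ is symmetric, then $\int\Phi\,P_t\Phi\dd\mu^\eps=\int(P_{t/2}\Phi)^2\dd\mu^\eps\ge0$ for every bounded $\Phi$, and $(U_0,U_t)$ has the same law as $(U_t,U_0)$. Both properties can fail to an extent arbitrarily close to the maximum.

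\begin{cor}\label{cor:osc}
Suppose that we are in case (ii) of Theorem~\ref{thm:main}, for instance with the logistic gain and $B=K$. For all $\delta>0$ and $N\in\mathbb N$ there are a cosine kernel, $\eps\in(0,\delta)$, $t>0$ and a continuous $\Phi:H\to[-1,1]$ such that
\[
\Big|\int\Phi\,P_{jt}\Phi\dd\mu^\eps-(-1)^j\Big|<\delta\qquad(0\le j\le N).
\]
Moreover, the stationary laws of $(U_0,U_{t/2})$ and $(U_{t/2},U_0)$ differ by more than $1-\delta$ on some event.
\end{cor}

\begin{proof}
Take $b(x)=-x+\omega(-x_2,x_1)$ on $\R^2$ and $t=\pi/\omega$. The stationary law is Gaussian with covariance $I/2$ for all $\omega$. As $\omega\to\infty$, we have $X_{jt}-(-1)^jX_0\to0$ in probability, and $\P(\det(X_0,X_{t/2})>0)\to1$. Let $\Phi$ be $Lx_1$ truncated to $[-1,1]$. For large $L$ and then large $\omega$, both claims hold for $X$. They pass to the approximating fields of Definition~\ref{def:att}, with $\Phi$ composed with the Fourier observables, since $\Phi$ is continuous and the event $\{\det>0\}$ is open and disjoint from its reversal.
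\end{proof}

\begin{rem}
Theorem 3.3 in the arXiv version of \cite{KT} asserts that $P_t$ is symmetric for $B=K$. If $B$ is the coefficient of a cylindrical Wiener process on $L^2(\Bcal)$, as in \eqref{eq:amari} and \cite[(2.1)]{KT}, then Corollary~\ref{cor:osc} gives counterexamples. The hypothesis should be read as saying that $K$ is the covariance of the noise, that is, $B=K^{1/2}$. By Theorem~\ref{thm:main}, no other exponent gives even approximate symmetry uniformly in the kernel. Note also that $B=K^{1/2}$ satisfies the condition of \cite[Assumption 4]{KT}, namely $\sum_i\beta(\lambda_i)^2/\lambda_i<\infty$, only when $K$ has finite rank.
\end{rem}

\section{Summary \& Discussion}\label{sec:sum}

Under Assumptions \ref{as:f} and \ref{as:B}, the stationary dynamics of Amari fields with cosine kernels obey a dichotomy. Either all modes have the same temperature in the nonlocal metric and the field is reversible, or Fourier amplitudes can approximate every dissipative diffusion with standard additive noise. The drift is a gradient in both cases. Hence nonnegative definiteness of the kernel does not by itself separate equilibrium from oscillatory activity; the relation between noise and kernel matters as well.

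The construction has limits. The kernel depends on the target and on the accuracy, and its rank is of order $\eps^{-2}$, so the total variance of the auxiliary modes does not vanish in the limit of Lemma~\ref{lem:amp}. The observed amplitudes are small and evolve slowly. We make no claim about a fixed kernel as $\eps\to0$, and the iterated limits give no useful bound on the rank. It remains open how many modes are needed to sustain a given number of coherent cycles.

\appendix
\section{Stationary diffusions}\label{app}

Below, all diffusions are stationary and finite-dimensional, with continuous coefficients. For a $C^2$ function $V$ of the state, possibly vector-valued, $\Lcal V$ and $\Gamma(V)$ are the drift and the quadratic variation rate given by It\^o's formula.

\begin{lem}\label{lem:lyap}
Let $V\ge0$ be a $C^2$ function of the state, and let $A,A'\ge0$ be measurable functions of the state.
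\begin{enumerate}
\item[(i)] If $\Lcal V\le A-A'$, then $\E A'\le\E A$.
\item[(ii)] If $\Lcal V\le A$ before a stopping time $\tau$, then for all $T,\delta>0$,
\[
\P\Big(\sup_{t\le T\wedge\tau}V(t)\ge\delta\Big)\le\E\big[1\wedge(V(0)/\delta)\big]+T\,\E A/\delta .
\]
\end{enumerate}
\end{lem}

\begin{proof}
We may assume $\E A<\infty$. By concavity, the bounded function $N(1-\ee^{-V/N})$ has drift at most $A-\ee^{-V/N}A'$. Localization and stationarity give $\E[\ee^{-V/N}A']\le\E A$, and (i) follows as $N\to\infty$. For (ii), apply optional stopping to the supermartingale $1\wedge(V(t\wedge\tau)/\delta)-\delta^{-1}\int_0^tA\dd s$.
\end{proof}

\begin{lem}\label{lem:limit}
Let $\mathrm dX=b(X)\dd t+\sigma\dd W$ be regular. For each $N$ let $X^N$ be an $\R^m$-valued $C^2$ function of a stationary diffusion. Suppose that the laws of $X^N_0$ are tight and that, for every $R$,
\[
\E\Big[\,|\Lcal X^N-b(X^N)|+|\Gamma(X^N)-\sigma\sigma^{\mathsf T}|\,;\ |X^N|\le R\Big]\to0 .
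\]
Then $X^N$ converges in law in $C([0,\infty);\R^m)$ to the stationary solution.
\end{lem}

\begin{proof}
We use \cite[Theorem 7.4.1]{EK}. For continuous semimartingales it states the following. Suppose that the limiting martingale problem has continuous coefficients and is well posed, and that the initial laws converge. Suppose also that the drift and the quadratic variation differ from the time integrals of the limiting coefficients by errors that tend to zero in probability, uniformly on bounded time intervals up to the exit from any ball. Then the processes converge in law to the solution with the limiting initial law.

By stationarity, our hypothesis implies the condition on the errors. So every subsequence has a further subsequence converging to a solution. That solution is stationary, and its law is therefore unique.
\end{proof}

\end{document}
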